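# The Memory Cost of Runtime Validation for Lipschitz-continuous Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a runtime validator for a black-box model can gain from stored information. We consider $L$-Lipschitz models on a unit cube with $n$ parameters, $m$ inputs and $p\ge2$ outputs. The dimensions are fixed, and traces with error at most $\epsilon$ must be told apart from those with error above $2\epsilon$. Only stored bits and runtime model evaluations are counted. With $M=L/\epsilon$, validation without evaluations takes $\Theta(M^{m+\min(n,p)})$ bits in the worst case when $p\ne n$, and $\Theta(M^{m+n}/(\log M)^{n/(n-1)})$ bits when $p=n$. With $S$ bits, a sufficiently small fraction of this amount, some trace requires $\Omega(\min\{M^n,M^{n+m}/S\})$ evaluations, even with randomization. For $S\ge\log M$, this bound is attained when $p<n$, and up to a logarithm when $p=n$. The case $p=n$ rests on a sharp quantitative Sard theorem: the $\epsilon$-neighborhood of the boundary of a 1-Lipschitz image of $[0,1]^n$ in $\mathbb R^n$, $n\ge2$, has volume $O((\log 1/\epsilon)^{-n/(n-1)})$.

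## 1. Introduction

A safety argument made for a model applies to a running system only while the model explains what is observed. ModelGuard (Carpenter et al., 2021) checks this for black-box Lipschitz models by sampling parameters, each of which either explains the trace or eliminates a neighborhood. Its authors report that confident rejection is too slow for runtime use. They propose, as future work, to carry progress over from one trace to the next. We ask how far any such scheme can go.

The cost of a single trace is well studied. It is a certified Lipschitz optimization problem (Piyavskii, 1972), with instance-dependent bounds due to Bachoc et al. (2021) and Zhao (2026). Liu et al. (2026) bound the samples needed to approximate a reachable set. These works count evaluations rather than stored information. Memory is counted in function inversion (Hellman, 1980; Yao, 1990; Fiat and Naor, 1999), where the function is unstructured and the known bounds leave a polynomial gap (Corrigan-Gibbs and Kogan, 2019). Kolmogorov and Tikhomirov (1959) determined the bits needed to store a Lipschitz function. A validator, however, only needs to know the function's image.

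An image can be stored through its boundary. For $C^k$ maps between spaces of equal dimension $n$, the quantitative Sard theorem of Yomdin (1983) bounds the entropy dimension of the critical values by $n-1+1/k$, which saves nothing at $k=1$. For Lipschitz maps, David (1988) and Jones (1988) showed that a large image forces large bi-Lipschitz pieces. Berdnikov et al. (2024) found logarithmic losses, with non-matching exponents, in a related problem about degrees. To our knowledge, the largest possible size of the boundary at a given resolution has not been determined.

For fixed dimensions, at least two outputs and a factor-two error gap, the contributions are these: 1) the exact order of that boundary size in every dimension $n\ge2$; 2) the exact order of the memory that replaces all runtime evaluations; 3) a lower bound on evaluations under smaller memory, which for at least $\log M$ bits is tight when $p<n$ and within a logarithm when $p=n$.

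Section 2 states the problem. Section 3 gives the validators, Section 4 gives the lower bounds, and Section 5 lists what remains open. The two longer geometric proofs are in the appendices.

## 2. Problem Formulation

### 2.1 Notation and Preliminaries

All distances use the infinity norm, and $B(y,r)$ is a closed ball. We write $|E|$ for volume and $\#E$ for cardinality. A set is $r$-separated if distinct points are at least $r$ apart. Logarithms are binary. The positive constants $c,C$, and those in asymptotic notation, depend only on $n\ge1$, $m\ge0$ and $p\ge2$. They may change between occurrences.

**Definition 1 (Model).** A model is an $L$-Lipschitz map $G:[0,1]^n\times[0,1]^m\to\mathbb R^p$ with $\|G(0,0)\|\le L$. The error of a trace $(u,y)$ is $h(u,y)=\min_x\|G(x,u)-y\|$.

We exclude $p=1$, where the outputs attainable for a given input simply form an interval.

### 2.2 Problem Statement

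**Definition 2 (Validator).** An $(S,T)$-validator consists of an encoder and a decider, both knowing $n,m,p,L,\epsilon$. The encoder maps each model to a string of $S$ bits. Given this string and a trace, the decider makes at most $T$ exact evaluations of $G$ at adaptively chosen points. It must answer *consistent* if $h\le\epsilon$ and *inconsistent* if $h>2\epsilon$. In a randomized validator, the two share random bits, and the answer must be correct with probability at least $2/3$ for each model and each such trace.

Other computation is free. The encoder sees the whole model, so lower bounds apply to cached samples, learned surrogates and any other $S$-bit summary of it. Unlike ModelGuard, which may report partial coverage, the decider must give a verdict.

**Problem 1.** For which pairs $(S,T)$ does a validator exist?

Let $M=L/\epsilon$, assumed larger than a constant, and put

$$
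H=\begin{cases}M^{\min(n,p)},&p\ne n,\\ M^n/(\log M)^{n/(n-1)},&p=n.\end{cases}
$$

After rescaling, $\epsilon=1$, the parameter space is $X=[0,M]^n$, the input space is $[0,M]^m$, and $G$ is 1-Lipschitz with $\|G\|\le2M$. We use these units from now on. Traces with $\|y\|>3M$ are rejected at once. Others are rounded to fixed grids of $O(M^m)$ inputs $\bar u$ and $O(M^p)$ outputs $\bar y$, each with error at most $1/8$.

## 3. Validation with Stored Information

### 3.1 Naive Approach

Without memory, a grid on $X$ decides a trace in $O(M^n)$ evaluations. Without evaluations, one can store a verdict for each rounded trace in $O(M^{m+p})$ bits, or store the model itself. For $\rho\le M$, the model can be stored to accuracy $\rho$ in $O((M/\rho)^{n+m})$ bits: round its values on a grid and record differences between neighbors (Kolmogorov and Tikhomirov, 1959).

### 3.2 Storing the Boundary of the Image

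**Definition 3 (Mixed Cell).** A closed cell of a cubical grid is *mixed* for a map $g$ if it meets both the image of $g$ and its complement.

**Theorem 1.** *Let $n\ge2$ and $M\ge2$. The largest possible number of mixed unit cells for a 1-Lipschitz map $g:[0,M]^n\to\mathbb R^n$ is*
$$\Theta\big(M^n/(\log M)^{n/(n-1)}\big).$$

*Proof.* See Appendix A for the upper bound. The lower bound follows from Theorem 4 below, since each target there has a mixed cell within bounded distance. ∎

Every boundary point of the image lies in a mixed cell, so rescaling gives the volume bound in the abstract.

**Theorem 2.** *There is a deterministic validator with $T=0$ and $S=O(M^mH)$.*

*Proof.* For each $\bar u$, start with a cube whose side is a power of two of order $M$ and which contains $[-2M,2M]^p$. Subdivide the cells that are mixed for $G(\cdot,\bar u)$ dyadically, down to side $1/4$. Record whether each cell produced is mixed, inside the image or outside it.

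There are $O((M/s)^{\min(n,p)})$ mixed cells of side $s$. For $p=n$ and $s\le M/2$, Theorem 1 divides this count by $(\log(M/s))^{n/(n-1)}$. Summing over $s$ gives $O(H)$ bits for each $\bar u$.

The record determines the union of the cells of side $1/4$ that meet the image. Accept if $y$ is within $9/8$ of this union. Then $h\le1$ implies acceptance, and acceptance implies $h\le 9/8+1/4+1/8<2$. ∎

### 3.3 Storing the Verdicts of Slow Traces

With less memory, the decider searches, and only the verdicts of long searches are stored. Fiat and Naor (1999) similarly tabulate values with many preimages. As in a Bloomier filter (Chazelle et al., 2004), the traces themselves need not be stored.

**Theorem 3.** *Let $\log M\le S\le M^{n+m}$ and $t=M^{n+m}/S$. There is a deterministic $(S,T)$-validator with*
$$
T=\begin{cases}O(t),&p<n,\\ O(t\log 2t),&p=n,\\ O(t^{(p+m)/(n+m)}),&p>n.\end{cases}
$$

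*Proof.* Store the model to accuracy $\rho=Ct^{1/(n+m)}\ge1$ in $S/2$ bits. For a rounded trace, consider the dyadic subcubes of $X$ with radius in $(\rho/2,\rho]$. Start from those whose stored value at the center, under input $\bar u$, is within $4\rho$ of $\bar y$.

To process a cube with center $x$ and radius $r$, evaluate $G(x,\bar u)$. Discard the cube if $\|G(x,\bar u)-\bar y\|>5/4+r$. Otherwise, accept the trace if $r\le1/4$, and process the cube's children if $r>1/4$. Reject if no cubes remain. If $h\le1$, a cube containing a minimizer is among the starting cubes, and no such cube is discarded. Acceptance implies $h\le7/4$. The search is therefore correct.

A cube of radius $r>1/8$ is processed only if $\|G(x,\bar u)-\bar y\|\le Cr$. This holds for $O(M^mr^p)$ rounded traces. The total cost over all rounded traces is thus at most
$$
CM^{n+m}\sum_r r^{p-n},
$$
where $r$ ranges over the dyadic radii in $(1/8,\rho]$. With $T=8Ct\sum_r r^{p-n}$, which has the stated order, at most $k=\lfloor S/8\rfloor$ searches exceed $T$ evaluations.

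Let $W=M^{O(1)}$ be the number of rounded traces. There are at most $(2W+1)^k$ assignments of verdicts to at most $k$ traces. A random assignment to all traces extends a given one with probability at least $2^{-k}$. By a union bound, some fixed list of $\lfloor2^kk\ln(2W+1)\rfloor+1$ assignments extends every one of them. Store the index of an entry that is correct on the slow traces. This takes $k+\log k+O(\log\log M)\le S/2$ bits. The decider consults that entry when its search runs out of evaluations. ∎

## 4. Lower Bounds

### 4.1 Models with Many Near Misses

**Theorem 4.** *There are constants $a\ge3$ and $c>0$ with the following property. For $1\le R\le cH$, there are a $\frac12$-Lipschitz map $g:X\to\mathbb R^p$ and a 1-separated set of at least $R$ targets $y$, each satisfying*
$$
\operatorname{dist}(y,g(X))\ge3,\qquad |g^{-1}(B(y,a))|\ge cM^n/R .
$$

*Proof.* See Appendix B for $p=n\ge3$. The other cases adapt the nested-box construction of Kaufman (1979).

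Let $D\ge1$ be least with $2^D\ge R$, and put $a_k=6\cdot2^{\lfloor(D-k)/p\rfloor}$. Start with $g=0$ and the box $X$. At step $k=1,\dots,D$, halve each current box across axis $k\bmod n$. On its second half $P$, add $\min\{a_k,\operatorname{dist}(x,\partial P)/2\}$ to output coordinate $k\bmod p$. Then shrink both halves by $2a_k$ on every side.

Without shrinking, the sides after step $k$ would be at least $M2^{-k/n}/2$. Step $k$ removes at most a fraction $48\cdot2^{(D-k)/p+k/n}/M$ of each unshrunk side. Hence every final box has volume at least $2^{-n-D}M^n$, provided that
$$
\sum_{k=1}^D2^{(D-k)/p+k/n}\le M/96 .
$$
The sum is $O(2^{D/\min(n,p)})$ for $p\ne n$, and equals $D2^{D/2}$ for $p=n=2$. In both cases the condition follows from $R\le cH$.

The added functions vary on disjoint regions. Thus $g$ is $\frac12$-Lipschitz, and each of its values has at most one coordinate outside $6\mathbb Z$. On the final boxes it takes $2^D$ distinct constant values $v\in6\mathbb Z^p$. The targets $v+(3,3,0,\dots,0)$ have the required properties. ∎

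### 4.2 Evaluations under Bounded Memory

**Theorem 5.** *There is $c>0$ such that every randomized $(S,T)$-validator with $1\le S\le cM^mH$ has*
$$T\ge c\min\{M^n,\;M^{n+m}/S\}.$$

The proof embeds many independent search problems and then guesses the stored string. The latter step is a standard method for problems with advice; see Chung et al. (2020).

*Proof.* Take $g$ from Theorem 4, translated so that $g(0)=0$. Retain a $10a$-separated set of at least $cR$ targets. In each set $g^{-1}(B(y,a))$, choose $Q=\lceil cM^n/R\rceil$ points that are $4a$-separated. Also choose a $4a$-separated set of at least $cM^m$ inputs. This gives $N\ge c_1RM^m$ traces $(u,y)$.

Each trace has $Q$ *sites*, the open balls of radius $2a$ around its points $(x,u)$. All sites are disjoint. Starting from $G(x',u')=g(x')$, *plant* a site by adding on it
$$
(y-g(x))\Big(1-\frac{\|(x',u')-(x,u)\|}{2a}\Big).
$$
Any set of planted sites gives an admissible 1-Lipschitz model. On a planted site, $G$ stays within $2a$ of that site's target. So a trace has error $0$ if one of its sites is planted, and error at least $3$ otherwise.

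For each trace, independently select one site uniformly and toss a fair coin to decide whether to plant it. Strengthen an evaluation inside a site to reveal whether the site is selected and, if so, its coin. Evaluations outside the sites reveal nothing.

Fix the validator's random bits and an arbitrary stored string. Run the decider on all $N$ traces, using at most $NT$ evaluations. Let $F$ be the number of coins revealed and $Z$ the number of correct answers.

At most $2NT/Q$ traces have more than half their sites visited. Each of the first $\lceil Q/2\rceil$ visits to distinct sites of a trace finds the selected site with conditional probability at most $2/Q$. Therefore
$$
\mathbb E\,2^F\le2^{2NT/Q}(1+2/Q)^{NT}\le2^{5NT/Q}.
$$
Given everything revealed, the other coins are independent and fair. Thus $\mathbb E\,2^Z\le(3/2)^N2^{5NT/Q}$.

For the string actually chosen by the encoder, $2^Z$ is at most its sum over all $2^S$ strings. Averaged also over the random bits, this choice has $\mathbb EZ\ge2N/3$. Jensen's inequality gives
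$$
\frac SN+\frac{5T}Q\ge\frac23-\log\frac32>\frac2{25}.
$$
Choose $R=\max\{1,25S/(c_1M^m)\}$, which the bound on $S$ permits. Then $S/N\le1/25$, so $T\ge Q/125$. ∎

### 4.3 Consequences for Sample Re-use

By Theorems 2 and 5, validation without evaluations takes $\Theta(M^mH)$ bits. For $p\le n$ this threshold is abrupt. With a constant factor less memory, some trace still takes $\Omega(M^{n-p})$ evaluations if $p<n$, and $\Omega((\log M)^{n/(n-1)})$ if $p=n$. At the other extreme, $O(M^m)$ bits improve on the naive grid by only a constant factor.

The table applies the threshold to the dimensions of ModelGuard's case studies. Its entries are worst cases over models of those dimensions, not measurements of the particular networks.

| Case study | $(n,m,p)$ | Bits needed for $T=0$ |
|---|---|---|
| Mountain car | $(2,1,2)$ | $\Theta(M^3/\log^2M)$ |
| Underwater vehicle | $(4,8,10)$ | $\Theta(M^{12})$ |
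| F1tenth | $(3,0,21)$ | $\Theta(M^3)$ |

## 5. Conclusion and Future Work

In the setting of Section 2, we determined the order of the memory that replaces runtime evaluation. For $p<n$ and $\log M\le S\le cM^{m+p}$, we also determined the order of the number of evaluations. Below the memory threshold, the bounds leave a logarithmic gap when $p=n$ and can leave a polynomial gap when $p>n$. Closing these gaps remains open, as do efficient encoders and the dependence of the constants on dimension.

## Appendix A. Proof of the Upper Bound in Theorem 1

We compare the map with nested random grids in its domain and range, in the spirit of the deformation theorem of Federer and Fleming (1960). Omitted values force closed cycles at many scales, while a telescoping count limits their total number.

### A.1 An Extremal Map

Let $q=n/(n-1)$ and $\delta=2^{-n-6}$. Let $K(M)\le(2M)^n$ be the maximum in Theorem 1, and suppose that $K(M)M^{-n}(\log M)^q$ is unbounded. Choose $M$ at which this ratio is arbitrarily large and within a factor $1+\delta$ of its supremum over $[2,M]$. Then $M$ is also arbitrarily large. With $K=K(M)$,
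$$
K(D)\le(1+\delta)K\Big(\frac DM\Big)^n\Big(\frac{\log M}{\log D}\Big)^q\qquad(2\le D\le M).\tag{A.1}
$$
Put $b=2M/K^{1/n}$, so that $1\le b\le2M$. We will prove $b^{n-1}\ge c\log M$. This bounds the ratio and gives a contradiction.

Take an extremal $g$ on $[-M/2,M/2]^n$, with the unit cells centered at $\mathbb Z^n$. Let $Y$ be the set of centers of its $K$ mixed cells. For $y\in Y$, choose $x_y$ with $\|g(x_y)-y\|\le1/2$.

Extend $g$ to $\mathbb R^n$ by first clamping each coordinate of $x$ to $[-w,w]$, where $w=\min\{M/2,\max\{0,M-\|x\|\}\}$. The extension is 1-Lipschitz, has the same image, and is constant outside $[-M,M]^n$.

The interior of each mixed cell contains a point omitted by $g$. Move this point to the center by a homeomorphism of the cell that fixes its boundary. Composing with $g$ and mollifying gives a smooth map $f$ that omits $Y$, is constant outside $[-2M,2M]^n$, and satisfies $\sup\|f-g\|<2$.

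Let $J=\lfloor\frac\delta2\log M\rfloor$ and $\ell=4^J$. Group the unit cells into blocks of side $\ell$. Let $U$ be the set of lattice points in blocks that meet $Y$. Those blocks are mixed, so scaling and (A.1) give
$$
\#U\le\ell^nK(M/\ell)\le(1+\delta)(1-\delta)^{-2}K\le(1+4\delta)K .
$$

Let $s=2^j$ with $J/2\le j<J$. Call a cube $\Delta=z+[0,s]^n$, $z\in\mathbb Z^n$, *good* if $Y$ contains all its vertices and at least half the lattice points of $z+[s/4,3s/4]^n$.

At least $(1-s/\ell)^n\#U\ge3K/4$ such cubes have all their lattice points in $U$. By double counting, at most $(2^n+2)\#(U\setminus Y)\le K/4$ of them fail to be good. Thus there are at least $K/2$ good cubes of side $s$.

Tile the domain by cubes of side $s/8$. If $x_y$ lies in a tile, the cell of $y$ is mixed for the restriction of $g$ to that tile. By (A.1), a tile therefore contains $x_y$ for at most $K(s/8)\le CK(s/M)^n$ values of $y$. The $cs^n$ or more inner points of $Y$ in a good cube $\Delta$ thus occupy at least $cM^n/K$ tiles. Since $s/8+5/2<s/4$, the map $f$ sends these tiles into $\Delta$. Hence
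$$
|f^{-1}(\Delta)|\ge c(bs)^n\qquad\text{for every good }\Delta.\tag{A.2}
$$

### A.2 Random Grids

Choose the following independently:

- $\zeta$ uniformly in $\{0,\dots,2^J-1\}^n$;
- $\xi$ uniformly in $[0,2^J)^n$;
- a matrix $A$, equal to the identity plus independent uniform entries from $[-\frac1{2n},\frac1{2n}]$.

For $0\le j\le J$, the level-$j$ *range grid* has vertices $\zeta+2^j\mathbb Z^n$. The level-$j$ *domain grid* is the image under $bA$ of the cubical grid with vertices $\xi+2^j\mathbb Z^n$.

By the theorems of Sard and Fubini, we can add an arbitrarily small constant to $f$ so that, almost surely, its restriction to every domain face is transverse to every range face. This preserves the properties above.

For a range face $\sigma$ and a domain face $\tau$ whose dimensions sum to $n$, let
$$I(\sigma,\tau)=\#(\tau\cap f^{-1}(\sigma))\bmod2 .$$
This is additive under subdivision, and we extend it bilinearly. When the dimensions sum to $n+1$, the set $\tau\cap f^{-1}(\sigma)$ is a compact 1-manifold. It has an even number of endpoints, so
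$$
I(\partial\sigma,\tau)=I(\sigma,\partial\tau).\tag{A.3}
$$

### A.3 An Upper Bound on Cycles

Fix $1\le k\le n-1$. An *incidence* at level $j$ is a pair of level-$j$ faces with $\dim\sigma=k$, $\dim\tau=n-k$ and $I(\sigma,\tau)=1$. Let $N_j$ count the incidences.

At level $0$, only the $O((M/b)^n)$ domain faces meeting $[-2M,2M]^n$ can contribute. Each is covered by $O(b^{n-k})$ unit balls. As $f$ is within $2$ of a 1-Lipschitz map, its image meets $O(b^{n-k})$ range faces. Therefore $N_0\le CM^n/b$.

A *cycle* is a nonempty set $\{\sigma\}\times Z$ of incidences such that every $(n-k+1)$-face of the domain grid has an even number of facets in $Z$. Let $L_j\le N_j$ be the largest number of pairwise disjoint cycles at level $j$.

The faces in $Z$ cannot all be parallel. If they were, take an extreme one in a grid direction transverse to them. Extending it one step in that direction would give a face with exactly one facet in $Z$.

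Given $A$ and the level-$j$ grids, the next grids are determined by $2n$ independent fair bits. Call a face *kept* if it lies in a next-level face of the same dimension, its *parent*. A range $k$-face is kept with probability $2^{k-n}$, and a domain $(n-k)$-face with probability $2^{-k}$. So both faces of an incidence are kept with probability $2^{-n}$. Two nonparallel domain faces are both kept with probability at most $2^{-k-1}$. Hence a cycle has a kept incidence with probability at least $\frac32\,2^{-n}$.

A pair at level $j+1$ is an incidence exactly when it is the parent of an odd number of kept incidences. Let $\kappa_j\ge0$ be the number of kept incidences minus $N_{j+1}$. Then
$$\mathbb E\kappa_j=2^{-n}\mathbb EN_j-\mathbb EN_{j+1},$$
and at most $2\kappa_j$ kept incidences share their parent with another.

Suppose a cycle has kept incidences and none of them shares its parent. Their parents then form a cycle: the evenness condition for a next-level face is the sum of the conditions for its subfaces. Disjoint cycles of this kind give disjoint cycles. Consequently,
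$$
\mathbb EL_{j+1}\ge\tfrac32\,2^{-n}\,\mathbb EL_j-2\,\mathbb E\kappa_j .
$$
With $\alpha_j=2^{jn}\mathbb EL_j$ and $\nu_j=2^{jn}\mathbb EN_j$, this reads
$$\alpha_j/2\le\alpha_{j+1}-\alpha_j+2(\nu_j-\nu_{j+1}).$$
Summing, and using $\alpha_J\le\nu_J$, gives $\sum_{j<J}\alpha_j\le4\nu_0$. Writing $L_j^*$ for the sum of $L_j$ over $1\le k\le n-1$, we obtain
$$
\sum_{j<J}2^{jn}\,\mathbb EL_j^*\le CM^n/b .\tag{A.4}
$$

### A.4 A Lower Bound on Cycles

Fix $s=2^j$ with $J/2\le j<J$. Call a range face $\sigma$, of any dimension, *active* if $I(\sigma,\tau)=1$ for some level-$j$ domain face $\tau$. In particular, an $n$-cube is active when its preimage contains a domain vertex.

We first show that a good cube is active with probability at least $c$. Rescale the domain by $1/(bs)$. By (A.2), its preimage contains a set $E$ of volume exactly $c$. The domain vertices become a uniform translate of $A\mathbb Z^n$. Let $V$ count those in $E$.

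For $v\ne0$, we have $\frac12\|v\|\le\|Av\|\le\frac32\|v\|$, and $Av$ has density at most $(n/\|v\|)^n$. So $|\det A|$ lies between positive constants, and the sum of these densities over $v\in\mathbb Z^n\setminus\{0\}$ is bounded. Thus $\mathbb EV\ge c$ and
$$
\mathbb EV^2\le C|E|+C\,\mathbb E\sum_{v\ne0}|E\cap(E-Av)|\le C|E|+C|E|^2\le C .
$$
The Cauchy–Schwarz inequality gives $\mathbb P[V>0]\ge c$.

Independently, each good cube belongs to the level-$j$ range grid with probability $s^{-n}$. The expected number of good active cubes in this grid is therefore at least $cK/s^n$.

In such a cube, take an active face $\sigma$ of least dimension $k$. The vertices of the cube are omitted by $f$, so $k\ge1$. By minimality and (A.3), $I(\sigma,\partial\tau)=0$ for every domain $(n-k+1)$-face $\tau$. There are two cases.

- If $k=n$, then $I(\sigma,\cdot)$ equals $1$ at every domain vertex. So $\sigma$ is the one cube that contains the value of $f$ at infinity.
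- If $k<n$, the incidences of $\sigma$ form a cycle.

Distinct faces give disjoint cycles, and each face lies in at most $2^n$ cubes. Since $s^n\le M^{\delta n}$ and $K\ge M^n/(\log M)^q$, we get $s^n\mathbb EL_j^*\ge cK-s^n\ge cK/2$.

Summing over $J/2\le j<J$ and applying (A.4) gives $cKJ\le CM^n/b=CKb^{n-1}$. Hence $b^{n-1}\ge c\log M$. ∎

## Appendix B. Proof of Theorem 4 for $p=n\ge3$

For a constant $\eta>0$ and every $J\ge1$, we construct an $O(J^{1/(n-1)})$-Lipschitz map $\Phi:[0,2^J]^n\to\mathbb R^n$. At least half the centers $z$ of the unit cubes of its domain will satisfy
$$
\operatorname{dist}(z,\operatorname{im}\Phi)\ge\eta,\qquad\Phi(B(z,\eta))\subseteq B(z,1).\tag{B.1}
$$
The theorem then follows with $g(x)=(3/\eta)\Phi(2^Jx/M)$, $a=3/\eta$, and $J$ least such that $2^{nJ}\ge2R$. Indeed, $R\le cH$ makes $2^JJ^{1/(n-1)}/M$ small enough for $g$ to be $\frac12$-Lipschitz.

The map is the identity outside a tree of thin rods, which cancel its degree. Such rods go back to the dipoles of Brezis et al. (1986). The logarithmic cost of merging them appears in work on Sobolev maps by Bethuel (2020) and by Detaille and Van Schaftingen (2024), who also use maps into a cubical skeleton.

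We use two standard facts about a finite polyhedron $\Sigma\subset\mathbb R^n$. First, it is a Lipschitz retract of a neighborhood. Second, every null-homotopic $\lambda$-Lipschitz map $\partial[0,1]^n\to\Sigma$ extends over the cube with a Lipschitz constant depending only on $\Sigma$ and $\lambda$. For the second fact, take a fine finite net of such maps by the Arzelà–Ascoli theorem, and fix a Lipschitz extension of each. Any other map is joined to a member of the net by a retracted linear homotopy.

### B.1 Boxes and Rods

Starting from $[0,2^J]^n$, halve all boxes across axis $k\bmod n$ at step $k=1,\dots,D$, where $D=nJ$. A box of depth $k$ has sides between $r_k/2$ and $2r_k$, where $r_k=2^{(D-k)/n}$. The leaves are the unit cubes.

The *edge* $e_P$ of a box $P$ runs from its parent's center, which is the center of a facet of $P$, to its own center. For the root, use the corresponding segment along axis $n$. The edge of a non-leaf box lies in the wall between its children, so it misses the interiors of all deeper boxes.

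Edges of depths $k\le k'$ with no common endpoint are at least $r_{k'}/8$ apart. To see this, let $P''$ be the parent of the second box. The second edge lies in the concentric half-size copy of $P''$, while the first misses the interior of $P''$.

Put $b=2D^{1/(n-1)}$ and $\rho_k=\eta\max\{1,r_k/b\}$. Then $\rho_k\le\eta r_k$, $\rho_k\le\rho_{k-1}\le2\rho_k$ and $\rho_{D-1}=\rho_D=\eta$. A constant $C_1\ge7$, independent of $\eta$, is fixed in Section B.2.

*Delete* every box contained in the union, over all $k$, of the $5C_1\rho_k$-neighborhoods of the depth-$k$ edges. For small $\eta$, the relative volume of this union is at most
$$
C\sum_{k=0}^D(\rho_k/r_k)^{n-1}\le C\eta^{n-1}\Big(\frac{D+1}{b^{n-1}}+\sum_{k=0}^Dr_k^{1-n}\Big)\le C\eta^{n-1}\le\frac12 .
$$
So at least half the leaves survive, as do all their ancestors.

The *rod* of a surviving box $P$ of depth $k$ is the $\rho_k$-neighborhood of $e_P$ within $P$. Except at the root, we cut off its initial part of length $\rho_{k-1}$. Each rod is a box, and its base facet is its *port*.

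A rod meets its parent's rod exactly in its port, and the rods of siblings are disjoint. No other rods meet. Otherwise the separation of edges would give $r_{k'}\le16\rho_k$. The deeper box would then lie within $34\rho_k$ of the other edge and would have been deleted.

### B.2 The Map

Let $\Phi$ be the identity outside the rods, and on their boundaries away from the ports.

Let $w\in\partial P$ be the starting point of $e_P$. Map the concentric half-size copy of the port of $P$ onto $\partial P$, sending its boundary to $w$. Choose degree $-1$, with the port oriented as part of the boundary of the rod of $P$. Use one fixed Lipschitz map for each shape and direction, suitably rescaled. On the rest of the port, interpolate linearly between $w$ and the identity. It remains to fill the rods.

**Non-leaf boxes.** Let $\Sigma_P$ be the union of the boundaries of the two children of $P$, with any deleted child filled in. This set contains $e_P$ and has finitely many possible shapes up to similarity.

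The boundary map $\beta$ of the rod takes values in $\Sigma_P$ or within $2\rho_k$ of $e_P$. For small $\eta$, compose it with the Lipschitz neighborhood retraction onto $\Sigma_P$ to get $\beta'$. For a suitable $C_1$, the linear homotopy from $\beta$ to $\beta'$ stays in $\Sigma_P$ or within $C_1\rho_k$ of $e_P$. For small $\eta$ it therefore avoids the children's centers.

Consider the winding number of $\beta$ about the center of a surviving child. The identity on the rod's boundary contributes $0$, and the port of $P$ contributes $-1$. That child's port contributes $+1$, because its orientation is now reversed, and the other child contributes $0$. The total is zero, for $\beta$ and hence for $\beta'$.

Up to homotopy, $\Sigma_P$ is a wedge of one $(n-1)$-sphere for each surviving child. Since $n\ge3$, the Hurewicz theorem shows that $\beta'$ is null-homotopic.

Identify the rod with a unit cube piecewise affinely, sending its terminal cube of radius $\rho_k$ to one half and the remainder to the other. This identification is $O(1/\rho_k)$-Lipschitz. After dividing outputs by $r_k$, both $\beta$ and $\beta'$ are $O(1)$-Lipschitz in these coordinates. Fill an outer shell with the linear homotopy, and fill the inside with an extension of $\beta'$ into $\Sigma_P$. The resulting Lipschitz constant on the rod is $O(r_k/\rho_k)=O(b)$.

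**Leaves.** Let $P$ be a surviving leaf with center $z$. The boundary map of its rod takes values in
$$
\Sigma=(P\cup B(w,\eta))\setminus\operatorname{int}B(z,\eta),
$$
which deformation retracts onto $\partial B(z,\eta)$. Its winding number about $z$ is $1-1=0$. It therefore extends into $\Sigma$ with Lipschitz constant $O(1)$.

### B.3 Verification

The map $\Phi$ is continuous and piecewise $O(b)$-Lipschitz on a convex domain, so it is $O(b)$-Lipschitz.

Let $z$ be the center of a surviving leaf. The ball $B(z,\eta)$ lies in that leaf's rod, whose image lies in $B(z,1)$. This is the second part of (B.1).

The open ball of radius $\eta$ about $z$ is avoided by the identity part of $\Phi$, by the images of all leaf rods, and by every $\Sigma_P$. Suppose it met the $C_1\rho_k$-neighborhood of a non-leaf edge. That edge misses the interior of the leaf, so $C_1\rho_k\ge1/2-\eta\ge1/4$. The whole leaf would then lie within $5C_1\rho_k$ of the edge and would have been deleted. This proves the first part of (B.1). ∎
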